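\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\spnewtheorem{observe}{Observation}{\bfseries}{\itshape}

\title{A Short Analysis of the Knapsack Intersection Hierarchy for
All-or-Nothing Flow in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of the Knapsack Intersection Hierarchy}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Level $t$ of the knapsack intersection hierarchy tightens a packing LP with
every cut that can be derived from $t$ of its rows. Jozefiak, Shepherd and
Weninger determined its strength on the Friggstad-Gao instances of
all-or-nothing flow in trees. With $k$ requests, the integrality gap is
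$\Omega(\sqrt{\log k})$ at constant levels and $\Theta(1/c)$ at level $k^c$,
with or without rank constraints. We give a short proof of this result that
uses no outside theorem and has explicit constants at every level. It rests
on one test for routability: an edge can be overloaded only by a set
containing the request that starts at that edge. The test replaces an
inductive colouring argument by a single inequality. It also shows directly
that the all-halves vector satisfies every rank constraint, so the
approximation theorem for rank constraints used previously is not needed.
A few more lines extend the bounds to the stronger hierarchy in which rank
constraints may be chosen among the $t$ rows.
\end{abstract}

\section{Introduction}

A \emph{packing integer program} asks for the maximum of $w^Tx$ over the 0-1
points of a polytope $Q=\{x\in[0,1]^n:Ax\le b\}$, where $A,b,w\ge0$. A
standard way to tighten $Q$, going back to Crowder, Johnson and
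Padberg~\cite{CJP}, is to add inequalities valid for the integer hull of one
row. Jozefiak, Shepherd and Weninger~\cite{JSW} studied what can be gained
from $t$ rows at a time. For a set $S$ of rows, let $K(S)$ consist of the
points of $[0,1]^n$ that satisfy those rows, and put
$K_I(S)=\conv(K(S)\cap\{0,1\}^n)$. Level $t\ge1$ of their \emph{knapsack
intersection hierarchy} is
\[
   Q^t=\bigcap_{|S|\le t}K_I(S).
\]
Thus $Q\supseteq Q^1\supseteq Q^2\supseteq\cdots$, and the integer hull is
reached once $t$ is the number of rows. This paper gives a simpler proof of
their main result, which measures the hierarchy on a flow problem in trees.

\subsection{All-or-Nothing Flow in Trees}

The input to ANF-Tree is a tree with edge capacities $u_e>0$ and a set $R$ of
$k$ requests. Request $i$ has a path in the tree, a demand $d_i\ge0$ and a
profit $w_i\ge0$. We write $d(Y)$ and $w(Y)$ for sums over $Y\subseteq R$, and
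$R_e$ for the requests whose paths use $e$. For a set $S$ of edges, $Y$ is
\emph{$S$-routable} if $d(Y\cap R_e)\le u_e$ for all $e\in S$. It is
\emph{routable} if this holds for every edge. Let $\OPT$ be the largest
profit of a routable set. The natural relaxation has one row per edge:
\[
   P=\Bigl\{x\in[0,1]^R:\ \sum_{i\in R_e}d_ix_i\le u_e
   \text{ for every edge }e\Bigr\}.
\]
The \emph{integrality gap} of a relaxation $Q$ is
$\gap(Q)=\max\{w^Tx:x\in Q\}/\OPT$.

For $X\subseteq R$, let $\rank(X)$ be the largest size of a routable subset
of $X$. Adding all \emph{rank constraints} $\sum_{i\in X}x_i\le\rank(X)$ to
$P$ gives $P_{\rank}$. Adding them to $P^t$, as in~\cite{JSW}, gives
$P^t_{\rank}=P^t\cap P_{\rank}$.

\subsection{The Knapsack Hierarchy on ANF-Tree Relaxations}

Friggstad and Gao~\cite{FG} constructed instances $T^h_{FG}$ of height
$h=\Theta(\sqrt{\log k})$ on which $P_{\rank}$ has gap $\Omega(h)$. We recall
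them in Section~\ref{sec:fg}. The main theorem determines the gap at every
level on these instances, up to a constant factor.

\begin{theorem}\label{thm:main}
Let $h\ge2$ and $1\le t\le k$, and put $\ell=1+\lfloor(\log_2t)/h\rfloor$.
On $T^h_{FG}$,
\[
   \frac{h}{6\ell}\ \le\ \gap(P^t_{\rank})\ \le\ \gap(P^t)\ \le\ \frac{4h}{\ell}.
\]
\end{theorem}

Theorems 4 and 5 of~\cite{JSW} are the following special cases.

\begin{corollary}\label{cor:main}
On the Friggstad-Gao instances, both $P^t$ and $P^t_{\rank}$ have gap
$\Theta(\sqrt{\log k})$ when $t$ is constant. When $t=\lfloor k^c\rfloor$
with $0<c\le1$ and $h\ge1/c$, both gaps lie between $1/(12c)$ and $16/c$.
\end{corollary}

For $c>1$ nothing needs proving: the tree has $k$ edges, so both gaps
equal~$1$.

One could also run the hierarchy on $P_{\rank}$ itself, letting the $t$ rows
be any mixture of capacity and rank constraints. The resulting polytope
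$(P_{\rank})^t$ is contained in $P^t_{\rank}$, but it is no better on these
instances.

\begin{theorem}\label{thm:rows}
In the setting of Theorem~\ref{thm:main},
$h/(12\ell)\le\gap\bigl((P_{\rank})^t\bigr)\le4h/\ell$.
\end{theorem}

For completeness we include the bound for arbitrary trees
\cite[Theorem 3]{JSW}. Its proof is essentially the original one, and the
other results do not depend on it.

\begin{theorem}\label{thm:general}
For $1\le t\le k$, every ANF-Tree instance has
$\gap(P^t)\le\lceil4k/t\rceil$, and some instance has $\gap(P^t)\ge k/(t+1)$.
\end{theorem}

\subsection{Related Work}

Chakrabarti, Chekuri, Gupta and Kumar~\cite{CCGK} showed that $P$ can have
gap $\Omega(k)$ even on paths. Rank constraints were brought to the problem
by Chekuri, Ene and Korula~\cite{CEK}, and studied on trees in~\cite{FG}.

The lower bound in~\cite{JSW} colours the requests with few $S$-routable
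classes. Its authors first extend $S$ to a subtree and bound the width of
that subtree. They then colour its layers cyclically, and verify the
colouring by an induction that compares each class with the requests on a
root-leaf path. Two results are imported from~\cite{FG}. One is a theorem on
approximating all rank constraints, within a factor of $9$, by constraints
on pairs of requests. The other is the bound $\OPT\le2$.

We keep the reduction to colouring and the idea of cyclic colours
from~\cite{JSW}, but we colour only the requests that start at edges of $S$.
By the test in Lemma~\ref{lem:test}, one inequality verifies this colouring,
and all other requests fit in one further class. The subtree, the induction
on colourings and the comparison with paths are then unnecessary. A count of
leaves takes the place of the approximation theorem, and we reprove
$\OPT\le2$ in a few lines. Our upper bound uses the decomposition
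of~\cite{JSW}, with the test shortening its analysis.

Theorem~\ref{thm:rows} uses the classical fact that a vertex of a $t$-row LP
has at most $t$ fractional coordinates; see Frieze and Clarke~\cite{FC} and
Pritchard~\cite[Lemma 3]{Pri}. Bodur, Del Pia, Dey, Molinaro and
Pokutta~\cite[Section 4.3]{BDDMP} used this fact to show that a round of
$t$-row cuts improves a packing LP by a factor of at most $t+1$, provided
each item is feasible alone. Lemma~\ref{lem:vertex} is their argument, with
the fractional coordinates grouped into feasible sets instead of taken one
at a time.

Section~\ref{sec:first} gives two general observations, and
Section~\ref{sec:prelim} describes the instances. The lower and upper bounds
are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\section{Preliminary Proofs}\label{sec:first}

For ANF-Tree, $K_I(S)$ is the convex hull of the indicator vectors of the
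$S$-routable sets. This gives one tool for lower bounds and one for upper
bounds, both used in~\cite{JSW}. Throughout, $\one$ is the all-ones vector,
and parts of a partition may be empty.

\begin{observe}\label{obs:lower}
If, for every set $S$ of at most $t$ edges, $R$ can be partitioned into $q$
sets that are $S$-routable, then $\frac1q\one\in P^t$.
\end{observe}
\begin{proof}
The vector $\frac1q\one$ is the average of the indicator vectors of the
parts.\qed
\end{proof}

\begin{observe}\label{obs:upper}
Let $X\subseteq R$, and let $S$ be a set of at most $t$ edges such that every
$S$-routable subset of $X$ is routable. Then every $x\in P^t$ satisfies
$\sum_{i\in X}w_ix_i\le\max\{w(Y):Y\subseteq X\text{ routable}\}$.
\end{observe}
\begin{proof}
Write $x$ as a convex combination of indicator vectors of $S$-routable sets.
Each of these sets meets $X$ in a routable set.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:general}, upper bound]
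Split $R$ into at most $\lceil4k/t\rceil$ nonempty groups of size at most
$s=\lceil t/4\rceil$. Fix a group $X$ and root the tree at an endpoint of one
of its requests. Label each edge with the set of endpoints of $X$ below it.
The labels form a laminar family on at most $2s-1$ points, so there are at
most $4s-3\le t$ distinct nonempty labels. Edges with equal labels carry the
same requests of $X$, and edges with the empty label carry none. Let $S$
contain one edge of least capacity for each nonempty label. By
Observation~\ref{obs:upper}, $X$ contributes at most $\OPT$ to $w^Tx$ for any
$x\in P^t$. Now sum over the groups.\qed
\end{proof}

\section{ANF-Tree Preliminaries}\label{sec:prelim}

\subsection{Staircase Instances}

The \emph{staircase}~\cite{CCGK} is a path with edges $e_1,\dots,e_k$, in
this order, where $e_i$ has capacity $2^{-i}$. Request $i$ uses
$e_1,\dots,e_i$ and has demand $2^{-i}$ and profit $1$. It is routable alone,
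but it fills $e_i$ and so excludes every later request. Hence $\OPT=1$.

\subsection{Friggstad-Gao Instances}\label{sec:fg}

Fix $h\ge2$ and let $B=2^h$. Take a complete $(B/2)$-ary tree with depths
$0,\dots,h-1$, and join its top vertex to a new sink $r$. Each vertex
$v\ne r$ has one edge leading towards $r$ and one request, whose path runs
from $v$ to $r$. \emph{We use the name $v$ for the vertex, the edge and the
request.} If $v$ has depth $j$, then
\[
   u_v=B^{-j},\qquad d_v=u_v-u_v/B,\qquad w_v=(2/B)^j.
\]
This is the instance $T^h_{FG}$ of~\cite{FG,JSW}, with capacities and demands
divided by $B^h$.

Let $D_v$ be the set of proper descendants of $v$. The requests using edge
$v$ are those in $T_v=D_v\cup\{v\}$. The profits of the children of a
non-leaf $v$ add up to $w_v$. So each depth has total profit $1$, and
$w(R)=h$. For $1\le p\le h$, the top $p$ depths of any $T_v$ contain at most
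\begin{equation}\label{eq:size}
   \sum_{i=0}^{p-1}(B/2)^i\le(1+B/2)^{p-1}\le B^{p-1}
\end{equation}
vertices. In particular $2^{(h-1)^2}\le k\le B^{h-1}$, where the lower bound
counts the leaves. Thus $h=\Theta(\sqrt{\log k})$, and the parameter $\ell$
of Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:ell}
   B^{\ell-1}\le t<B^{\ell}\qquad\text{and}\qquad1\le\ell\le h.
\end{equation}

The next lemma is the test on which the analysis rests.

\begin{lemma}\label{lem:test}
A set $Y\subseteq R$ overloads edge $v$ if and only if $v\in Y$ and
$d(Y\cap D_v)>u_v/B$.
\end{lemma}
\begin{proof}
At distance $i$ below $v$ there are at most $(B/2)^i$ requests, each of
demand less than $B^{-i}u_v$. Hence, as noted in~\cite[Lemma 2]{JSW},
\begin{equation}\label{eq:below}
   d(D_v)\le\sum_{i\ge1}2^{-i}u_v=u_v.
\end{equation}
So the edge is not overloaded if $v\notin Y$. If $v\in Y$, then request $v$
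leaves exactly $u_v/B$ of the capacity for the others.\qed
\end{proof}

The following bound on the integral optimum is due to Friggstad and
Gao~\cite{FG}.

\begin{lemma}\label{lem:profit}
Every routable $Y\subseteq T_v$ has $w(Y)\le2w_v$. In particular,
$1\le\OPT\le2$.
\end{lemma}
\begin{proof}
A request $z$ of depth $j$ has $w_z/d_z=2^j/(1-1/B)\le B$. So if $v\in Y$,
Lemma~\ref{lem:test} gives
\[
   w(Y\cap D_v)\le B\,d(Y\cap D_v)\le u_v\le w_v,
\]
and $w(Y)\le2w_v$. If $v\notin Y$, apply induction to the children of $v$,
whose profits add up to at most $w_v$. Finally, the top request has profit
$1$ and is routable alone.\qed
\end{proof}

\section{Integrality Gap Lower Bound}\label{sec:lower}

On both families, the requests that start at edges of $S$ are the only ones
needing care. All other requests can share one colour.

\subsection{Path Instances}

\begin{proof}[Theorem~\ref{thm:general}, lower bound]
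In the staircase, let $S$ be a set of at most $t$ edges. Give each request
$i$ with $e_i\in S$ a class of its own. The remaining requests form one
$S$-routable class, since $\sum_{j>i}2^{-j}<2^{-i}$. By
Observation~\ref{obs:lower}, $\frac1{t+1}\one\in P^t$. This vector has profit
$k/(t+1)$, while $\OPT=1$.\qed
\end{proof}

\subsection{Tree Instances}

From now on the instance is $T^h_{FG}$. We need one lemma for the hierarchy
and one for the rank constraints.

\begin{lemma}\label{lem:colour}
Any set of at most $B^\ell$ requests can be partitioned into $\ell+1$
routable sets.
\end{lemma}
\begin{proof}
Group the requests by depth modulo $\ell+1$. Let $Y$ be a group and $v\in Y$.
Every member of $Y\cap D_v$ is at least $\ell+1$ steps below $v$, so
\[
   d(Y\cap D_v)\le B^{\ell}\cdot B^{-(\ell+1)}u_v=u_v/B.
\]
By Lemma~\ref{lem:test}, $Y$ is routable.\qed
\end{proof}

\begin{lemma}\label{lem:half}
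The vector $\frac12\one$ lies in $P_{\rank}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:below} we have $d(T_v)\le2u_v$, so $\frac12\one\in P$. It
remains to show that every nonempty $X\subseteq R$ has a routable subset of
size at least $|X|/2$.

Consider the rooted tree formed by the paths from $X$ to $r$. Delete from $X$
every vertex with two or more children in this tree, and call the remainder
$Y$. All leaves of the tree lie in $Y$, and a rooted tree has more leaves
than vertices with two or more children. Hence $|Y|\ge|X|/2$.

Suppose that $Y$ overloads some edge, and let $v$ be a deepest such edge. By
Lemma~\ref{lem:test}, $v\in Y$ and $d(Y\cap D_v)>u_v/B$. Since $v$ was not
deleted, $Y\cap D_v$ lies in $T_z$ for a single child $z$ of $v$. But
$u_z=u_v/B$, so the deeper edge $z$ is overloaded too, a contradiction.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, lower bound]
Let $S$ be a set of at most $t<B^\ell$ edges. Viewed as a set of requests,
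$S$ splits into $\ell+1$ routable sets by Lemma~\ref{lem:colour}. The set
$R\setminus S$ is $S$-routable by Lemma~\ref{lem:test}. So
$x=\frac1{\ell+2}\one$ lies in $P^t$ by Observation~\ref{obs:lower}. Since
$x\le\frac12\one$, it also lies in $P_{\rank}$ by Lemma~\ref{lem:half}. Its
profit is $h/(\ell+2)\ge h/(3\ell)$, while $\OPT\le2$.\qed
\end{proof}

\subsection{Rank Constraints as Rows}

This subsection is needed only for Theorem~\ref{thm:rows}. For a packing
polytope $Q$, call a set of coordinates \emph{feasible} if its indicator
vector lies in $Q$.

\begin{lemma}\label{lem:vertex}
If every set of at most $t$ coordinates can be partitioned into $q$ feasible
sets, then $\frac1{q+1}Q\subseteq Q^t$.
\end{lemma}
\begin{proof}
Fix a set $S$ of at most $t$ rows. As $Q\subseteq K(S)$, it suffices by
convexity to show that $y/(q+1)\in K_I(S)$ for each vertex $y$ of $K(S)$. At
least $n-t$ of the bounds $0\le y_i\le1$ are tight, so $y$ has at most $t$
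fractional coordinates. Partition them into feasible sets $Y_1,\dots,Y_q$,
and let $Y_0=\{i:y_i=1\}$. The indicator vectors of $Y_0,\dots,Y_q$ lie in
$K_I(S)$, and their average is at least $y/(q+1)$ in every coordinate. Since
$A\ge0$, the polytope $K_I(S)$ is down-closed in $[0,1]^n$, so it contains
$y/(q+1)$.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:rows}, lower bound]
The feasible sets of $Q=P_{\rank}$ are the routable sets. By
Lemma~\ref{lem:colour} we may take $q=\ell+1$ in Lemma~\ref{lem:vertex}.
Lemma~\ref{lem:half} then gives $\frac1{2(\ell+2)}\one\in(P_{\rank})^t$. This
vector has profit at least $h/(6\ell)$, while $\OPT\le2$.\qed
\end{proof}

\section{Integrality Gap Upper Bound}\label{sec:upper}

Since $(P_{\rank})^t\subseteq P^t_{\rank}\subseteq P^t$, it is enough to
bound the gap of $P^t$. Following~\cite{JSW}, we cut the tree into blocks of
height $\ell$.

\begin{proof}[Theorems~\ref{thm:main} and~\ref{thm:rows}, upper bound]
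For each $v$ whose depth is a multiple of $\ell$, let $S_v$ consist of the
vertices of $T_v$ at distance less than $\ell$ from $v$. These blocks
partition $R$, and $|S_v|\le B^{\ell-1}\le t$ by~\eqref{eq:size}
and~\eqref{eq:ell}. By Lemma~\ref{lem:test}, a subset of $S_v$ cannot
overload an edge outside $S_v$. So Observation~\ref{obs:upper} applies with
$X=S=S_v$, and with Lemma~\ref{lem:profit} it gives
\[
   \sum_{z\in S_v}w_zx_z\le2w_v\qquad\text{for all }x\in P^t.
\]
The tops of the blocks make up $\lceil h/\ell\rceil$ depths, each of total
profit $1$. Summing over the blocks gives
$w^Tx\le2\lceil h/\ell\rceil\le4h/\ell$, while $\OPT\ge1$.\qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:main}]
If $t$ is constant, then $\ell=1$ for large $h$, and both gaps are
$\Theta(h)=\Theta(\sqrt{\log k})$. Now let $t=\lfloor k^c\rfloor$. From
$k\le B^h$ and $h\ge1/c$ we get $\ell\le1+ch\le2ch$. From
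$B^\ell\ge t+1>k^c\ge2^{ch^2/4}$ we get $\ell>ch/4$. Substituting these
bounds into Theorem~\ref{thm:main} gives $1/(12c)$ and $16/c$.\qed
\end{proof}

\section{Conclusion}

On the Friggstad-Gao instances, level $t$ has gap $\Theta(h^2/(h+\log t))$
for all $1\le t\le k$. This holds whether the rank constraints are omitted,
added afterwards, or used as rows. Lemma~\ref{lem:vertex} suggests where to
look for other instances that resist the hierarchy: it is enough that the LP
gap be large and that small sets of requests split into few routable sets.
Our arguments do not settle the question raised in~\cite{JSW} of whether
$P^{k^c}_{\rank}$ has constant gap on all trees.

\end{document}
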